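\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}(\R^n,\R^m)}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Simpliciality under low-dimensional perturbations]{Simpliciality of strongly convex problems under low-dimensional perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hamada and Ichiki proved that a strongly convex $C^1$ problem with $m$ objectives and $n$ variables is simplicial under a rank condition. For $C^2$ problems with $n\ge 2m-3$, they obtained this condition from almost every element of an $n(m-1)$-dimensional space of linear perturbations. For $m\ge3$, we replace that space by an explicit subspace of dimension at most $\min\{n+1,3m-4\}$, and we show that only $2m-3$ variables need to be involved. Conversely, no space of dimension less than $2m-2$, and no space involving fewer than $2m-3$ variables, serves all problems. Thus our dimension is optimal within a factor $3/2$, and exactly optimal if $n=2m-3$ or $m=3$. We also obtain generic simpliciality in the class $C^1$: every strongly convex $C^1$ problem becomes simplicial after almost every translation of its objectives along a prescribed subspace of dimension $2m-3$.
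\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fix positive integers $m$ and $n$, and write $M=\{1,\dots,m\}$. The \emph{Pareto set} $X^*(f)$ of a mapping $f=(f_1,\dots,f_m):\R^n\to\R^m$ consists of the points $x$ for which no $y$ satisfies both $f(y)\ne f(x)$ and $f_i(y)\le f_i(x)$ for all $i\in M$. For $\emptyset\ne I\subset M$, put $f_I=(f_i)_{i\in I}$ and
\[
\Delta^{m-1}=\Bigl\{w\in[0,\infty)^m \Bigm| \sum_{i}w_i=1\Bigr\},\qquad
\Delta_I=\{w\in\Delta^{m-1}\mid w_i=0\text{ for }i\notin I\}.
\]

\begin{definition}[\cite{HHIKT,HI}]\label{def:simplicial}
Let $0\le r\le\infty$. We call the problem of minimizing $f$ \emph{$C^r$ simplicial} when some $C^r$ mapping $\Phi:\Delta^{m-1}\to X^*(f)$ has the following property: for each non-empty $I\subset M$, it restricts to a $C^r$ diffeomorphism $\Delta_I\to X^*(f_I)$, and $f$ restricts to a $C^r$ diffeomorphism of $X^*(f_I)$ onto its image.
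\end{definition}

Here a $C^r$ diffeomorphism is a homeomorphism which, if $r\ge1$, is also a $C^r$ immersion into the ambient Euclidean space. A function $\varphi$ is \emph{strongly convex} with parameter $\alpha>0$ if $\varphi(x)-\frac\alpha2\norm{x}^2$ is convex, and a mapping is strongly convex if all its components are. The basic criterion for simpliciality is due to Hamada, Hayano, Ichiki, Kabata and Teramoto for $r\ge2$, and to Hamada and Ichiki for $r=1$.

\begin{theorem}[\cite{HHIKT,HI}]\label{thm:rank}
Suppose that $f:\R^n\to\R^m$ is strongly convex and of class $C^r$, $1\le r\le\infty$, and that $\rank df_x=m-1$ on $X^*(f)$. Then the problem of minimizing $f$ is $C^{r-1}$ simplicial.
\end{theorem}

The rank condition can be achieved by perturbation. Write $\LL$ for the space of linear mappings $\pi=(\pi_1,\dots,\pi_m):\R^n\to\R^m$ and, for $s\in M$, write $\LL_s$ for the subspace defined by $\pi_s=0$.

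\begin{theorem}[{\cite[Theorem 4]{HI}}]\label{thm:old}
Suppose that $n\ge\max\{m,2m-3\}$, that $s\in M$, and that $f:\R^n\to\R^m$ is strongly convex and of class $C^r$, $2\le r\le\infty$. Then the problem of minimizing $f+\pi$ is $C^{r-1}$ simplicial for almost every $\pi\in\LL_s$.
\end{theorem}

Theorem~\ref{thm:old} lowered the number of parameters from the $nm$ used in \cite[Theorem 4.1]{HHIKT} to $n(m-1)$. Later, Ichiki \cite{Ichiki} showed that the exceptional set in the full space $\LL$ has Hausdorff codimension at least $n-2m+4$. In another direction, Mizota, Hamada and Ichiki \cite{MHI} showed without any differentiability that there is a continuous surjection $\Delta^{m-1}\to X^*(f)$ taking each $\Delta_I$ onto $X^*(f_I)$; this surjection need not be injective.

Our first purpose is to show that the number of parameters in Theorem~\ref{thm:old} can be made linear in $m$ and independent of $n$. We denote Hausdorff dimension by $\dim_H$.

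\begin{theorem}\label{thm:main}
Let $m\ge3$, $n\ge 2m-3$ and $s\in M$. There is an explicit linear subspace $V\subset\LL_s$ of each of the two kinds
\begin{enumerate}
\item $\dim V=n+1$,
\item $\dim V=3m-4$ if $m\ge4$, $\dim V=4$ if $m=3$, and the elements of $V$ depend only on $x_1,\dots,x_{2m-3}$,
\end{enumerate}
with the following property. Let $f:\R^n\to\R^m$ be any strongly convex $C^r$ mapping, $1\le r\le\infty$, whose differential is locally Lipschitz $($as it always is for $r\ge2)$. Then there is a closed set $\Sigma\subset V$ with $\dim_H\Sigma\le\dim V-1$ such that, for every $\pi\in V-\Sigma$, we have $\rank d(f+\pi)_x=m-1$ on $X^*(f+\pi)$, and the problem of minimizing $f+\pi$ is $C^{r-1}$ simplicial.
\end{theorem}

The space $V$ is chosen before $f$. Our second purpose is to show that such a space cannot be much smaller. We regard $\pi\in\LL$ as a matrix with rows $\pi_i\in\R^n$. A subspace $V\subset\LL$ \emph{involves $k$ variables} if the rows of all its elements together span a $k$-dimensional space.

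\begin{theorem}\label{thm:lower}
Let $m\ge3$, and let $V\subset\LL$ be a linear subspace which has dimension at most $2m-3$ or involves at most $2m-4$ variables. Then there are a strongly convex $C^\infty$ mapping $f:\R^n\to\R^m$ and a neighborhood $O$ of $0$ in $V$ such that the problem of minimizing $f+\pi$ fails to be $C^0$ simplicial for every $\pi\in O$.
\end{theorem}

Borrowing a term from Hunt, Sauer and Yorke \cite{HSY}, we call a linear subspace $V\subset\LL$ a \emph{probe} if, for every strongly convex $C^\infty$ mapping $f$, the problem of minimizing $f+\pi$ is $C^0$ simplicial for almost every $\pi\in V$. Theorems~\ref{thm:main} and~\ref{thm:lower} give the following at once.

\begin{corollary}
Let $m\ge3$. A probe exists if and only if $n\ge2m-3$. In that case, the least number of variables involved in a probe is exactly $2m-3$, and the least dimension $\delta(n,m)$ of a probe satisfies
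\[
2m-2\le\delta(n,m)\le\min\{n+1,\,3m-4\}.
\]
Moreover, $\delta(2m-3,m)=2m-2$, and $\delta(n,3)=4$ for all $n\ge3$.
\end{corollary}

We do not determine the exact value of $\delta(n,m)$ when $m\ge4$ and $n>2m-3$.

Theorem~\ref{thm:rank} applies to $C^1$ mappings, but Theorem~\ref{thm:old} does not. Our third purpose is to prove generic simpliciality for all $C^1$ mappings, which we do by translating the objectives. For $v=(v_1,\dots,v_m)\in(\R^n)^m$, put
\[
f^v(x)=\bigl(f_1(x-v_1),\dots,f_m(x-v_m)\bigr).
\]

\begin{theorem}\label{thm:C1}
Let $m\ge2$ and $s\in M$, and let $E\subset\R^n$ be a linear subspace of dimension $k\ge2m-3$. For every strongly convex $C^1$ mapping $f:\R^n\to\R^m$, the problem of minimizing $f^v$ is $C^0$ simplicial for almost every $v$ in $\{v\in E^m\mid v_s=0\}$. The exceptional set has Hausdorff codimension at least $k-2m+4$ in this space.
\end{theorem}

Section~\ref{sec:examples} defines the spaces of Theorem~\ref{thm:main} and comments on the hypotheses. Section~\ref{sec:pre} provides a dimension estimate which takes the place of transversality, and Section~\ref{sec:proof} derives Theorem~\ref{thm:main} from it. The counterexamples for Theorem~\ref{thm:lower} are prepared in Section~\ref{sec:pre2} and constructed in Section~\ref{sec:proof2}. Section~\ref{sec:proof3} treats Theorem~\ref{thm:C1}.

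\section{Examples of probes and remarks on Theorems \ref{thm:main} and \ref{thm:C1}}\label{sec:examples}

Let $m\ge3$ and $n\ge2m-3$. After renumbering the objectives, we may take $s=m$ in Theorem~\ref{thm:main}. For $2m-3\le k\le n$ and $e\ge0$, let $D_e(k)\subset\LL_m$ be the space of mappings
\begin{equation}\label{eq:diag}
\pi_i(x)=\sum_{j=-1}^{k-m+2}p_j(i)\,x_{i+j}\quad(1\le i\le m-1),\qquad \pi_m=0,
\end{equation}
where the $p_j$ are real polynomials of degree at most $e$ with $p_{-1}(1)=0$ and $p_{k-m+2}(m-1)=0$. These two conditions ensure that only $x_1,\dots,x_k$ occur. We have
\[
\dim D_0(k)=k-m+2,\qquad \dim D_1(k)=2(k-m+3).
\]
Filling the diagonals of a matrix in this way is a known method of producing spaces of matrices of large rank; see Roth \cite{Roth} and Cubitt, Montanaro and Winter \cite{CMW}. We shall prove Theorem~\ref{thm:main} for the following three spaces.

\begin{example}\label{ex:1}
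Let $k=n$, and let $V\subset\LL_m$ consist of the mappings
\[
\pi_i(x)=\sum_{j=0}^{n-m+1}\alpha_jx_{i+j}+i\sum_{j=0}^{m-2}\beta_jx_{i+j}\quad(1\le i\le m-1),
\]
where $\alpha_j,\beta_j\in\R$. Then $\dim V=n+1$ and $D_0(k)\subset V\subset D_1(k)$.
\end{example}

\begin{example}\label{ex:2}
Let $m\ge4$ and $k=2m-3$. Let $V$ consist of the elements \eqref{eq:diag} of $D_2(k)$ with $\deg p_j\le1$ unless $1\le j\le m-4$. Then $D_1(k)\subset V\subset D_2(k)$ and $\dim V=2m+(m-4)=3m-4$.
\end{example}

\begin{example}\label{ex:3}
Let $m=k=3$, and let $V$ be the $4$-dimensional space of mappings
\[
\pi(x)=(t_1x_1+t_2x_3,\ t_3x_2+t_4x_3,\ 0).
\]
\end{example}

\begin{remark}
We make three comments on Theorem~\ref{thm:main}.
\begin{enumerate}
\item It contains Theorem~\ref{thm:old} for $m\ge3$. The set of all $\pi$ violating the rank condition is closed (see Section~\ref{sec:proof}), so one can apply Theorem~\ref{thm:main} to $f+\pi'$ for each $\pi'$ in a complement of $V$ and use Fubini's theorem.
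\item For $m=2$, the single parameter in $\pi(x)=(tx_1,0)$ suffices. At the minimizer of $f_2$, the gradient of $f_1+tx_1$ vanishes for at most one $t$.
\item The transversality argument of \cite{HI} cannot give it. The matrices of rank $m-2$ have codimension $2(n-m+2)$. In Example~\ref{ex:2} with $n>5m-8$, this exceeds $n+\dim V$, so $(x,\pi)\mapsto df_x+\pi$ never meets them transversally.
\end{enumerate}
\end{remark}

\begin{remark}
For $m\ge3$, the hypotheses of Theorem~\ref{thm:C1} are needed.
\begin{enumerate}
\item If $\dim E\le2m-4$, the proof of Proposition~\ref{prop:few} below gives a counterexample. The mapping constructed there is quadratic and its Hessians preserve $E$. Hence, up to additive constants, its translations along $E$ are linear perturbations with rows in $E$.
\item Differentiability cannot be dropped. Write $x=(x_1,x')$, and take $s=1$, $f_1(x)=\norm{x}^2+\norm{x'}$ and $f_2(x)=f_3(x)=\norm{x-e_1}^2$. If $\lambda\ge0$ and $2\lambda\norm{b'}\le1$, the minimizer of $f_1(x)+\lambda\norm{x-b}^2$ is $(\lambda b_1/(1+\lambda),0)$. So $X^*(f^v_{\{1,2\}})$ and $X^*(f^v_{\{1,3\}})$ share a segment for all small $v$ with $v_1=0$. In a simplicial problem they share only a point.
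\end{enumerate}
\end{remark}

\section{Preliminaries for the proof of Theorem \ref{thm:main}}\label{sec:pre}

For $w\in\R^m$ and a matrix $A$ with rows $A_1,\dots,A_m$, we write $wA=\sum_iw_iA_i$. Standard basis vectors are denoted by $e_i$, and $V_\C$ is the complexification of $V$. Dimensions of complex algebraic or constructible sets are complex dimensions.

\begin{lemma}[{\cite[Proposition 2.5]{HHIKT}, \cite[Proposition 1]{HI}}]\label{lem:KKT}
Let $f:\R^n\to\R^m$ be strongly convex and of class $C^1$. For $w\in\Delta^{m-1}$, the equation $w\,df_x=0$ has a unique solution $x=x^*(w)$, the minimizer of $\sum_iw_if_i$. The mapping $x^*$ is continuous, $x^*(\Delta_I)=X^*(f_I)$ for all non-empty $I\subset M$, and $f$ maps $X^*(f)$ homeomorphically onto its image. In particular, the problem is $C^0$ simplicial if $x^*$ is injective.
\end{lemma}

The next two lemmas are standard, and we include their short proofs.

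\begin{lemma}\label{lem:lip}
Let $\varphi_1,\dots,\varphi_N$ be $C^1$ functions on a Euclidean space, and let $\Theta\subset\R^N$. Suppose that $\varphi^\theta=\sum_j\theta_j\varphi_j$ is strongly convex for $\theta\in\Theta$, with a parameter that is locally uniform in $\theta$. Then its minimizer $x_\theta$ is a locally Lipschitz function of $\theta\in\Theta$.
\end{lemma}

\begin{proof}
On a neighborhood with common parameter $\alpha$, we have
\[
\alpha\norm{x_\theta-x_{\theta'}}\le\|\nabla\varphi^{\theta'}(x_\theta)\|
\le\sum_j|\theta_j-\theta_j'|\,\norm{\nabla\varphi_j(x_\theta)}.
\]
Fixing $\theta$ shows that the minimizer is locally bounded. The same inequality then gives the Lipschitz estimate.
\end{proof}

\begin{lemma}[cf.\ \cite{Roth,CMW}]\label{lem:diag}
Every non-zero element of $D_e(k)_\C$ has rank at least $m-1-e$.
\end{lemma}

\begin{proof}
Take the least $j$ with $p_j\ne0$ in \eqref{eq:diag}. Then $p_j(i)\ne0$ for at least $m-1-e$ indices $i\le m-1$. The corresponding rows have their first non-zero entries in the distinct columns $i+j$, so they are independent.
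\end{proof}

The following estimate is the main tool of Section~\ref{sec:proof}. It bounds the solution set of a system containing an unknown Lipschitz term by an algebraic computation in which that term is zero.

\begin{lemma}\label{lem:count}
Let $V$ be a finite-dimensional real vector space and $Y\subset\C^{N_1}$ an algebraic set. Let $\mathcal P$ be a finite family of real polynomials in $(\theta,\gamma,\pi)\in\R^{N_1}\times\R^{N_2}\times V$, each homogeneous of positive degree in $(\gamma,\pi)$. Suppose that
\[
\mathcal C=\{(\theta,\pi)\in Y\times V_\C\mid P(\theta,0,\pi)=0\text{ for all }P\in\mathcal P\}
\]
has dimension at most $\ell$. Then, for any $\Theta\subset Y\cap\R^{N_1}$ and any locally Lipschitz mapping $G:\Theta\to\R^{N_2}$, the set
\[
B=\bigcup_{\theta\in\Theta}\{\pi\in V\mid P(\theta,G(\theta),\pi)=0\text{ for all }P\in\mathcal P\}
\]
satisfies $\dim_HB\le\ell$.
\end{lemma}

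\begin{proof}
Let $F(\theta,\gamma)\subset V_\C$ be the common zero set of the polynomials $P(\theta,\gamma,\cdot)$. Note that $0\in F(\theta,0)$. We claim that
\begin{equation}\label{eq:cone}
\dim F(\theta,\gamma)\le\dim F(\theta,0).
\end{equation}
We may assume $F(\theta,\gamma)\ne\emptyset$. The equations $P(\theta,\tau\gamma,\pi)=0$ define an algebraic cone in $\C\times V_\C$. It contains $(\tau,\tau\pi)$ for all $\tau\in\C$ and $\pi\in F(\theta,\gamma)$, so its dimension is at least $\dim F(\theta,\gamma)+1$. Every irreducible component of the cone contains the origin. Hence its section by the hyperplane $\tau=0$, which is $F(\theta,0)$, has dimension smaller by at most one. This proves \eqref{eq:cone}.

By the theorem on the dimension of fibers, $Y_j=\{\theta\in Y\mid\dim F(\theta,0)=j\}$ is constructible and has dimension at most $\ell-j$. The real points of a constructible set of dimension $d$ form a semialgebraic set of real dimension at most $d$. Therefore the graph $\Gamma_j$ of $G$ over $\Theta\cap Y_j$ is empty or satisfies $\dim_H\Gamma_j\le\ell-j$.

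Consider the semialgebraic set of real triples $(\theta,\gamma,\pi)$ with $\theta\in Y_j$ and $\pi\in F(\theta,\gamma)$. By \eqref{eq:cone}, its fibers over $(\theta,\gamma)$ have dimension at most $j$. Apply $C^1$ cell decomposition \cite[Chapter 7]{vdD}, with the coordinates of $\pi$ placed last. It expresses this set as a finite union of cells
\[
\{(\beta,\psi(\beta,t))\mid\beta\in\Omega,\ t\in(0,1)^{j'}\},
\]
where $\Omega$ is a $C^1$ submanifold of $\R^{N_1}\times\R^{N_2}$, $\psi$ is of class $C^1$, and $j'\le j$. Thus $B$ is covered by finitely many sets $\psi\bigl((\Omega\cap\Gamma_j)\times(0,1)^{j'}\bigr)$. Each has Hausdorff dimension at most $(\ell-j)+j'\le\ell$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $V$ and $k$ be as in Example~\ref{ex:1}, \ref{ex:2} or~\ref{ex:3}. Put $d=\dim V$ and $E=\R^k\times\{0\}\subset\R^n$. For $f$ as in the theorem, set
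\[
\Sigma(f)=\{\pi\in\LL\mid\rank(df_x+\pi)\le m-2\text{ for some }x\in X^*(f+\pi)\}.
\]

\begin{proposition}\label{prop:main}
The set $\Sigma(f)$ is closed, and $\dim_H(\Sigma(f)\cap V)\le d-1$.
\end{proposition}

This implies Theorem~\ref{thm:main} with $\Sigma=\Sigma(f)\cap V$. Indeed, $f+\pi$ is strongly convex, and its differential has rank at most $m-1$ on $X^*(f+\pi)$ by Lemma~\ref{lem:KKT}. So Theorem~\ref{thm:rank} applies whenever $\pi\notin\Sigma(f)$.

\begin{proof}[Proof of Proposition \ref{prop:main}]
For $w\in\Delta^{m-1}$ and $\eta\in\R^n$, let $\chi(w,\eta)$ be the minimizer of $\sum_iw_if_i(x)+\ip{\eta}{x}$. By Lemma~\ref{lem:lip}, $\chi$ is locally Lipschitz. By Lemma~\ref{lem:KKT}, $X^*(f+\pi)$ consists of the points $\chi(w,w\pi)$. Since $\Delta^{m-1}$ is compact, $\Sigma(f)$ is closed.

For $j=1,2$, consider the algebraic cone
\[
Z_j=\{\pi\in V_\C\mid\rank\pi\le m-1-j\}.
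\]
If an algebraic cone meets a linear subspace only at the origin, its dimension is at most the codimension of that subspace. With Lemma~\ref{lem:diag}, this gives the following.
\begin{itemize}
\item In Example~\ref{ex:1}, $\dim Z_1\le d-\dim D_0(k)=m-1$ and $Z_2=\{0\}$.
\item In Example~\ref{ex:2}, $\dim Z_1\le d-\dim D_0(k)=2m-3$, and we also have $\dim Z_2\le d-\dim D_1(k)=m-4$.
\end{itemize}
In Example~\ref{ex:3}, $Z_2=\{0\}$, and $Z_1$ is the union of the planes $t_1=t_2=0$, $t_3=t_4=0$ and $t_1=t_3=0$. In all three examples, therefore,
\begin{equation}\label{eq:Z}
\max\{\dim Z_1+m-2,\ \dim Z_2+k\}\le d-1.
\end{equation}

Let $\pi\in\Sigma(f)\cap V$, and choose $x\in X^*(f+\pi)$ such that $A=df_x+\pi$ has rank at most $m-2$. The last row of $A$ is $g=\nabla f_m(x)$. Write $\bar\pi$ for the matrix formed by the first $m-1$ rows of $\pi$. We bound separately the sets of $\pi$ arising in two cases.

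\smallskip
\emph{Case 1: $g\in E$.}
We have $x=\chi(e_m,-g)$. Apply Lemma~\ref{lem:count} with $Y=E_\C$ and $\Theta=E$, where $G(\theta)$ consists of the first $m-1$ rows of $df$ at $\chi(e_m,-\theta)$. For $\mathcal P$, take the minors of order $m-1$ of
\[
\begin{pmatrix}\gamma+\bar\pi\\ \theta\end{pmatrix}.
\]
They are homogeneous in $(\gamma,\pi)$ of degree $m-1$ or $m-2\ge1$. Taking $\theta=g$ shows that our $\pi$ belongs to $B$.

For any $(\theta,\pi')\in\mathcal C$, either $\pi'\in Z_2$, or $\pi'\in Z_1$ has rank exactly $m-2$ and $\theta$ lies in its row space. So $\dim\mathcal C$ is at most the left side of \eqref{eq:Z}. Hence $\dim_HB\le d-1$.

\smallskip
\emph{Case 2: $g\notin E$.}
This case does not occur in Example~\ref{ex:1}. There is an index $\nu>k$ with $\partial_\nu f_m(x)\ne0$, and it suffices to treat each $\nu$ separately. On the open set where $\partial_\nu f_m\ne0$, let $\widehat G$ be the locally Lipschitz matrix function with rows
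\[
\widehat G_i=\nabla f_i-\frac{\partial_\nu f_i}{\partial_\nu f_m}\nabla f_m\qquad(1\le i\le m-1).
\]
The rows of $\widehat G(x)+\bar\pi$ are obtained from the first $m-1$ rows of $A$ by subtracting multiples of $g$. Their $\nu$-th entries vanish, while that of $g$ does not. Consequently,
\begin{equation}\label{eq:reduced}
\rank(\widehat G(x)+\bar\pi)=\rank A-1\le m-3.
\end{equation}

By Lemma~\ref{lem:KKT}, $wA=0$ for some $w\in\Delta^{m-1}$. Since $\rank A\le m-2$, there is also $c\ne0$ with $cA=0$, $\sum_ic_i=0$ and $c_m\ge0$. Moving $w$ in the direction $c$ as far as possible inside $\Delta^{m-1}$, we may assume $w_1\cdots w_{m-1}=0$. We have $x=\chi(w,\eta)$ with $\eta=w\pi\in E$. Moreover,
\begin{equation}\label{eq:w}
\sum_{i<m}w_i(\widehat G_i(x)+\pi_i)=0,
\end{equation}
because the left side is a multiple of $g$ whose $\nu$-th entry is zero.

In Example~\ref{ex:3}, \eqref{eq:reduced} says that $\bar\pi=-\widehat G(\chi(w,\eta))$. Either $w_1=0$ and $\eta\in\R e_2+\R e_3$, or $w_2=0$ and $\eta\in\R e_1+\R e_3$. So $\pi$ lies in a locally Lipschitz image of a set of dimension at most $3=d-1$.

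In Example~\ref{ex:2}, apply Lemma~\ref{lem:count} with
\[
Y=\Bigl\{(w,\eta)\in\C^m\times E_\C\Bigm|\sum_iw_i=1,\ w_1\cdots w_{m-1}=0\Bigr\}.
\]
Let $\Theta$ consist of the real points of $Y$ with $w\in\Delta^{m-1}$ and $\partial_\nu f_m(\chi(w,\eta))\ne0$, and let $G=\widehat G\circ\chi$. For $\mathcal P$, take the minors of order $m-2$ of $\gamma+\bar\pi$ and the entries of $\sum_{i<m}w_i(\gamma_i+\pi_i)$. By \eqref{eq:reduced} and \eqref{eq:w}, our $\pi$ belongs to $B$.

It remains to bound $\mathcal C$. Its part $Y\times\{0\}$ has dimension $m-2+k$. If $(w,\eta,\pi')\in\mathcal C$ and $\pi'\ne0$, then $\pi'\in Z_2$, and $\rank\pi'=m-3$ by Lemma~\ref{lem:diag}. Given $\pi'$, the vector $(w_1,\dots,w_{m-1})$ therefore lies in a $2$-dimensional space, and it determines $w_m$. So this part of $\mathcal C$ has dimension at most $(m-4)+2+k$. We conclude that $\dim_HB\le m-2+k=3m-5=d-1$.
\end{proof}

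\begin{remark}
For $V=D_1(n)$, only Case 1 occurs, with $\dim Z_1\le n-m+4$ and $Z_2=\{0\}$. The proof gives $\dim_H(\Sigma(f)\cap V)\le n+2=\dim V-(n-2m+4)$. Thus the codimension estimate of \cite{Ichiki} already holds inside a space of dimension $2(n-m+3)$.
\end{remark}

\section{Preliminaries for the proof of Theorem \ref{thm:lower}}\label{sec:pre2}

In this section and the next, $m\ge3$. We begin with an obstruction to simpliciality.

\begin{lemma}\label{lem:obstruction}
Let $f:\R^n\to\R^m$ be strongly convex and of class $C^1$. Suppose that $w\,df_x=w'df_x=0$ for some $x$ and some linearly independent $w,w'\in[0,\infty)^m$. Then the problem of minimizing $f$ is not $C^0$ simplicial.
\end{lemma}

\begin{proof}
The set $Q=\{\omega\in\Delta^{m-1}\mid\omega\,df_x=0\}$ has more than one point, and $x\in X^*(f)$. Suppose that $\Phi$ is as in Definition~\ref{def:simplicial}, and let $J$ be the support of $\Phi^{-1}(x)$. Then $x\in X^*(f_I)$ if and only if $I\supset J$. By Lemma~\ref{lem:KKT}, there is $\omega\in Q\cap\Delta_J$, and the support of every element of $Q$ contains $J$.

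Take $\omega'\in Q-\{\omega\}$, and follow the ray from $\omega$ through $\omega'$ to its last point $\omega''$ in $\Delta^{m-1}$. Then $\omega''\in Q$, and $\omega''_i=0$ for some $i$ with $\omega_i'<\omega_i$. Such an $i$ belongs to $J$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:extend}
A $C^\infty$ function defined near $0\in\R^n$, with positive definite Hessian at $0$, agrees near $0$ with a strongly convex $C^\infty$ function on $\R^n$.
\end{lemma}

\begin{proof}
Write the function as $\varphi+\rho$, where $\varphi$ is its Taylor polynomial of order two. Let $\beta$ be a $C^\infty$ function with compact support which equals $1$ near $0$. The second derivatives of $\beta(x/\ep)\rho(x)$ are uniformly $O(\ep)$. So $\varphi(x)+\beta(x/\ep)\rho(x)$ is strongly convex for small $\ep>0$.
\end{proof}

For $u=(a,b)$ with $a=(a_3,\dots,a_m)$ and $b=(b_3,\dots,b_m)$ in $(0,\infty)^{m-2}$, put
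\[
w(u)=(1,0,a),\qquad w'(u)=(0,1,b).
\]
We shall use the following \emph{quadratic model} twice. Fix $u_0=(a,b)$, a subspace $S\subset\R^n$, positive definite symmetric operators $P,P'$ on $S$, and vectors $g_3,\dots,g_m\in S$. Define $\varphi:S\to\R^m$ by
\begin{gather*}
\varphi_i(y)=\ip{g_i}{y}+\ep\norm{y}^2\quad(i\ge3),\\
\varphi_1(y)=\tfrac12\ip{Py}{y}-\sum_{i\ge3}a_i\varphi_i(y),\qquad
\varphi_2(y)=\tfrac12\ip{P'y}{y}-\sum_{i\ge3}b_i\varphi_i(y),
\end{gather*}
where $\ep>0$ is so small that $\varphi$ is strongly convex. Let $\pi^S$ be obtained from $\pi\in\LL$ by projecting each row orthogonally to $S$, and set
\[
\Psi(y,u,\pi)=\bigl(w(u)(d\varphi_y+\pi^S),\ w'(u)(d\varphi_y+\pi^S)\bigr)\in S\times S.
\]
Then $\Psi(0,u_0,0)=0$, and the differential of $\Psi$ at this point sends $(\dot y,(\dot a,\dot b),\dot\pi)$ to
\begin{equation}\label{eq:dPsi}
\Bigl(P\dot y+\sum_{i\ge3}\dot a_ig_i+w(u_0)\dot\pi^S,\ \ P'\dot y+\sum_{i\ge3}\dot b_ig_i+w'(u_0)\dot\pi^S\Bigr).
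\end{equation}

The next two lemmas choose the data of this model. For a subspace $V\subset\LL$ and $c\in\R^m$, write
\[
cV=\{c\pi\mid\pi\in V\}\subset\R^n,\qquad K(u)=\{\pi\in V\mid w(u)\pi=w'(u)\pi=0\}.
\]
We call $c$ \emph{mixed} if it has both a positive and a negative entry. The orthogonal projection onto a subspace $N$ is denoted by $\Pi_N$.

\begin{lemma}\label{lem:choice}
Suppose that $\dim V=2m-3$ and that $\dim cV\ge m-1$ for every mixed $c$. After renumbering the objectives, there are $u_0$ and an $(m-1)$-dimensional subspace $N\subset\R^n$ such that the mapping
\[
\Lambda:\LL\to N\times N,\qquad\Lambda\pi=\bigl(\Pi_N(w(u_0)\pi),\ \Pi_N(w'(u_0)\pi)\bigr)
\]
and the spaces $K(u)$ have the following properties.
\begin{enumerate}
\item The dimension of $K(u)$ is constant near $u_0$.
\item $V\cap\ker\Lambda=K(u_0)$.
\item $\Lambda(V)$ is orthogonal to a vector $(\xi,-\xi')$, where $\xi,\xi'\in N-\{0\}$ and $\xi'$ is not a negative multiple of $\xi$.
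\end{enumerate}
\end{lemma}

\begin{proof}
Let $W(u)$ be the span of $w(u)$ and $w'(u)$, and let $W_+(u)$ be the set of their non-negative combinations. For a linear mapping $q:\R^n\to\R^{m-1}$, call $(u,q)$ \emph{admissible} if
\[
\dim cV\ge m-1\ \text{ for } c\in W(u)-\{0\},\qquad
q(cV)=\R^{m-1}\ \text{ for } c\in W_+(u)-\{0\}.
\]
By compactness and the lower semicontinuity of rank, the admissible pairs form an open set. We show that it is non-empty.

Suppose first that some $p\in\Delta^{m-1}$ has two zero entries and satisfies $\dim pV\ge m-1$. Renumber so that $p=(0,0,p')$, and choose $q$ with $q(pV)=\R^{m-1}$. Take $a=b=\tau p'+(1,\dots,1)$ and let $\tau\to\infty$. Then $W_+(u)\cap\Delta^{m-1}$ tends to $\{p\}$, and $W(u)$ tends to the span of $p$ and $e_1-e_2$. Every vector in this span is a multiple of $p$ or is mixed. Hence $(u,q)$ is admissible for large $\tau$.

If $m\ge4$, such a $p$ exists. Indeed, the inequality $\dim(e_3+\tau e_4)V\ge m-1$ holds for $\tau<0$, hence for all but finitely many $\tau$, and so for some $\tau>0$. If there is no such $p$, then $m=3$ and $\dim e_iV\le1$ for all $i$. Since $\dim(e_i-e_j)V\ge2$ for $i\ne j$, the $e_iV$ are three distinct lines, and $V$ is their product because $\dim V=3$. Choose $q$ taking them to three distinct lines. Every non-zero $c\in W(u)$ has at least two non-zero entries, so $(u,q)$ is admissible for every $u$.

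Among admissible pairs, take $(u_0,q)$ with $\dim K(u_0)$ least. Upper semicontinuity gives (1). Write $w=w(u_0)$ and $w'=w'(u_0)$, and let $T$ be a complement of $K(u_0)$ in $V$. We claim that, for almost every $q$, no line $\R\pi\subset T$ satisfies
\begin{equation}\label{eq:q}
q(w\pi)=q(w'\pi)=0.
\end{equation}
The lines for which $w\pi$ and $w'\pi$ are independent form a set of dimension at most $2m-4$. For each of them, \eqref{eq:q} imposes $2m-2$ independent linear conditions on $q$. Each remaining line satisfies $c\pi=0$ for some $c\in W(u_0)-\{0\}$. As $cT=cV$ has dimension at least $m-1$, the kernel of $\pi\mapsto c\pi$ on $T$ has dimension at most $m-2$. So the remaining lines form a semialgebraic set of dimension at most $1+(m-3)=m-2$. For each of them, \eqref{eq:q} imposes $m-1$ independent conditions, since $(w\pi,w'\pi)\ne0$. In both cases the number of conditions exceeds the dimension of the family, which proves the claim.

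Perturb $q$ so that the claim applies and $(u_0,q)$ stays admissible, and put $N=(\ker q)^\perp$. This gives (2). Since $\dim\Lambda(V)\le2m-3<2\dim N$, some non-zero $(\xi,-\xi')\in N\times N$ is orthogonal to $\Lambda(V)$. If it did not satisfy (3), it would equal $(\mu\zeta,\mu'\zeta)$ with $\zeta\in N-\{0\}$ and $\mu,\mu'\ge0$ not both zero. Then $\zeta$ would be orthogonal to $(\mu w+\mu'w')V$, contrary to admissibility.
\end{proof}

\begin{lemma}\label{lem:PP}
Let $S=N\oplus R$ be an orthogonal sum with $\dim R=\dim N-1$. Let $\xi,\xi'\in N-\{0\}$, where $\xi'$ is not a negative multiple of $\xi$. Then there are positive definite symmetric operators $P,P'$ on $S$ with $P\xi=P'\xi'$ and $PN+P'N=S$.
\end{lemma}

\begin{proof}
The vector $\eta=\xi/\norm{\xi}+\xi'/\norm{\xi'}$ has positive inner product with both $\xi$ and $\xi'$. The operator $Q=\eta\eta^{\mathsf T}/\ip{\eta}{\xi}+\Pi_{N\cap\xi^\perp}$ on $N$ is positive definite, and $Q\xi=\eta$. Define $Q'$ in the same way from $\xi'$. Choose a linear surjection $C:N\to R$ with kernel $\R\xi'$. For large $\lambda$, the operators
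\[
P=\begin{pmatrix}Q&0\\0&\mathrm{Id}\end{pmatrix},\qquad
P'=\begin{pmatrix}Q'&C^{\mathsf T}\\C&\lambda\,\mathrm{Id}\end{pmatrix}
\]
have the required properties.
\end{proof}

Finally, we need the local solvability of one first-order equation.

\begin{lemma}\label{lem:HJ}
Let $S$ be a Euclidean space, and let $\sigma(y,p)$ be a $C^\infty$ function near $(0,0)\in S\times S$. Suppose that $\sigma=0$, $\nabla_y\sigma=0$ and $\nabla_p\sigma\ne0$ at $(0,0)$. Then $\sigma(y,\nabla h(y))=0$ has a $C^\infty$ solution $h$ near $0$ whose gradient and Hessian vanish at $0$.
\end{lemma}

\begin{proof}
Put $\zeta=\nabla_p\sigma(0,0)$. The Cauchy problem with $h=0$ on $\zeta^\perp$ and $\nabla h(0)=0$ is non-characteristic, so the method of characteristics \cite[Section 3.2]{Evans} gives a local $C^\infty$ solution. Its Hessian at $0$ vanishes on $\zeta^\perp\times\zeta^\perp$. Differentiating the equation shows that this Hessian also annihilates $\zeta$. Hence it is zero.
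\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:proof2}

Say that $V$ \emph{fails} if the conclusion of Theorem~\ref{thm:lower} holds for it. Every subspace of a failing space fails. We prove three propositions.

\begin{proposition}\label{prop:few}
If $V$ involves at most $2m-4$ variables, then $V$ fails.
\end{proposition}

\begin{proposition}\label{prop:mixed}
If $\dim cV\le m-2$ for some mixed $c$, then $V$ fails.
\end{proposition}

\begin{proposition}\label{prop:rest}
If $n\ge2m-3$, $\dim V=2m-3$ and $\dim cV\ge m-1$ for every mixed $c$, then $V$ fails.
\end{proposition}

These imply Theorem~\ref{thm:lower}. By Proposition~\ref{prop:few}, we may assume $n\ge2m-3$ and $\dim V\le2m-3$. After we enlarge $V$ to dimension $2m-3$, one of the other two propositions applies.

\begin{proof}[Proof of Proposition \ref{prop:few}]
Let $S$ be a subspace of dimension at most $2m-4$ containing the rows of all elements of $V$. Write $S=R\oplus R'$ orthogonally, with $\dim R'\le\dim R\le m-2$. Choose vectors $g_3,\dots,g_m$ spanning $R$ and a linear surjection $C:R\to R'$. Form the quadratic model with any $u_0$ and with
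\[
P=\mathrm{Id},\qquad P'=\begin{pmatrix}\mathrm{Id}&C^{\mathsf T}\\C&\lambda\,\mathrm{Id}\end{pmatrix},
\]
where $\lambda$ is large. Since $R+P'R=S$, the mapping \eqref{eq:dPsi} is onto $S\times S$ even with $\dot\pi=0$. By the implicit function theorem, $\Psi(y,u,\pi)=0$ has a solution $(y,u)$ near $(0,u_0)$ for every small $\pi\in V$.

Put $f_i(y+z)=\varphi_i(y)+\norm{z}^2$ for $y\in S$ and $z\in S^\perp$. At such a solution, $w(u)$ and $w'(u)$ annihilate $df_y+\pi$, and Lemma~\ref{lem:obstruction} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mixed}]
We may assume $\norm{c}=1$. Since $c$ is mixed, there is a unit vector $\omega\in(0,\infty)^m$ orthogonal to $c$. Put $U=\{c,\omega\}^\perp$ and $E=cV$. As $\dim E\le m-2=\dim U$, there is an $m\times n$ matrix $G$ with $cG=\omega G=0$ and $UG=E$. For small $\ep>0$, the functions
\[
f_i(x)=\tfrac12\omega_i\norm{x}^2+\tfrac12\ep c_i\norm{\Pi_Ex}^2+\ip{G_i}{x}
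\]
are strongly convex. For $\zeta\in U$ and $\pi\in V$, put $w=\omega+\zeta$ and $x=-w(G+\pi)$. Then
\[
w(df_x+\pi)=0,\qquad c(df_x+\pi)=c\pi-\ep\,\Pi_E(\zeta G+w\pi)\in E.
\]
The last expression vanishes at $(\zeta,\pi)=(0,0)$, where its derivative in $\zeta$ is onto $E$. So, for every small $\pi\in V$, it vanishes for some small $\zeta$. For small $\tau>0$, the vectors $w$ and $w+\tau c$ are then positive and independent, and they annihilate $df_x+\pi$. Lemma~\ref{lem:obstruction} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rest}]
Take $u_0$, $N$, $\Lambda$, $\xi$ and $\xi'$ from Lemma~\ref{lem:choice}, and write $V=T\oplus K(u_0)$. Let $H\subset N\times N$ be the hyperplane orthogonal to $(\xi,-\xi')$. The mapping $\Lambda$ is surjective, and it embeds $T$ in $H$. So there is a subspace $\widetilde T\subset\LL$ which contains $T$ and which $\Lambda$ maps isomorphically onto $H$. In particular, $\dim\widetilde T=2m-3$.

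Since $n\ge2m-3$, there is a subspace $R\subset N^\perp$ of dimension $m-2$. Let $g_3,\dots,g_m$ be a basis of $R$. Form the quadratic model on $S=N\oplus R$, with $P$ and $P'$ from Lemma~\ref{lem:PP}.

\smallskip
\emph{Step 1: correction of the first objective.}
For $\dot y=0$ and $\dot\pi\in\widetilde T$, the mapping \eqref{eq:dPsi} is an isomorphism onto $(R\times R)\oplus H$, which is the hyperplane of $S\times S$ orthogonal to $(\xi,-\xi')$. By the implicit function theorem, the equation
\begin{equation}\label{eq:sigma}
\Psi(y,u,\pi)+(p,0)=\sigma\cdot(\xi,-\xi')
\end{equation}
determines $(u,\pi,\sigma)\in\R^{2m-4}\times\widetilde T\times\R$ near $(u_0,0,0)$ as a $C^\infty$ function of $(y,p)\in S\times S$ near $(0,0)$. Differentiate \eqref{eq:sigma} at this point and take the inner product with $(\xi,-\xi')$. We obtain
\[
(\norm{\xi}^2+\norm{\xi'}^2)\,\dot\sigma=\ip{\dot y}{P\xi-P'\xi'}+\ip{\dot p}{\xi}=\ip{\dot p}{\xi}.
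\]
So Lemma~\ref{lem:HJ} applies to $\sigma$; let $h$ be the function it provides. Substituting $p=\nabla h(y)$ gives $C^\infty$ mappings $u(y)$ and $\pi(y)\in\widetilde T$ with $u(0)=u_0$, $\pi(0)=0$ and
\begin{equation}\label{eq:solved}
\Psi(y,u(y),\pi(y))+(\nabla h(y),0)=0.
\end{equation}

Suppose that the differential of $y\mapsto\pi(y)$ at $0$ annihilates $\dot y$. The Hessian of $h$ vanishes at $0$, so \eqref{eq:solved} and \eqref{eq:dPsi} give $P\dot y,P'\dot y\in R$. Hence $\dot y$ is orthogonal to $PN+P'N=S$, and $\dot y=0$. As $\dim S=\dim\widetilde T$, the mapping $y\mapsto\pi(y)$ is a local diffeomorphism at $0$.

\smallskip
\emph{Step 2: extension to $\R^n$.}
For small $y\in S$ and $z\in S^\perp$, put
\[
f_i(y+z)=\varphi_i(y)+\delta_{i1}h(y)-\ip{\pi(y)_i}{z}+\lambda\norm{z}^2,
\]
where $\delta_{i1}$ is the Kronecker symbol. The $S\times S$ block of the Hessian of $f_i$ at $0$ is the Hessian of $\varphi_i$, and the mixed block does not depend on $\lambda$. So these Hessians are positive definite for large $\lambda$. By Lemma~\ref{lem:extend}, we may take $f$ to be a strongly convex $C^\infty$ mapping on $\R^n$, given by this formula near $0$.

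For small $y\in S$, the $S^\perp$-components of the rows of $df_y+\pi(y)$ vanish. Thus \eqref{eq:solved} says that $w(u(y))$ and $w'(u(y))$ annihilate $df_y+\pi(y)$.

\smallskip
\emph{Step 3: passage from $T$ to $V$.}
For small $t\in T$, let $y_t$ be the small solution of $\pi(y)=t$, and put $u_t=u(y_t)$. For every $\kappa\in K(u_t)$, the vectors $w(u_t)$ and $w'(u_t)$ annihilate $df_{y_t}+t+\kappa$. By Lemma~\ref{lem:obstruction}, the problem of minimizing $f+t+\kappa$ is not $C^0$ simplicial.

By Lemma~\ref{lem:choice}\,(1), the orthogonal projection $\Pi_{K(u)}$ of $V$ depends smoothly on $u$ near $u_0$. The mapping
\[
t+\kappa\longmapsto t+\Pi_{K(u_t)}\kappa\qquad(t\in T,\ \kappa\in K(u_0))
\]
is defined near $0\in V$, and its differential at $0$ is the identity. Its image therefore contains a neighborhood of $0$ in $V$, and $V$ fails.
\end{proof}

\section{Proof of Theorem \ref{thm:C1}}\label{sec:proof3}

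The gradients of the $f_i$ need not be Lipschitz, but their inverses are. We therefore use components of the gradients to parametrize the exceptional translations.

Let $\Sigma$ be the set of $v\in E^m$ with $v_s=0$ for which the mapping $x^*$ associated with $f^v$ is not injective. By Lemma~\ref{lem:KKT}, it suffices to prove
\begin{equation}\label{eq:goal}
\dim_H\Sigma\le(k+2)(m-2)=k(m-1)-(k-2m+4).
\end{equation}

Let $\alpha$ be a common convexity parameter of the $f_i$. For non-empty $I\subset M$, a weight $w\in\Delta^{m-1}$ with support $I$, and $p=(p_i)_{i\in I}\in E^I$, consider the function
\begin{equation}\label{eq:aux}
E^I\times E^\perp\ni\bigl((y_i)_{i\in I},z\bigr)\longmapsto\sum_{i\in I}w_i\bigl(f_i(y_i+z)-\ip{p_i}{y_i}\bigr).
\end{equation}
It is strongly convex with parameter $\alpha\min_{i\in I}w_i$, and it depends linearly on $(w_i,w_ip_i)_{i\in I}$. By Lemma~\ref{lem:lip}, the components $y_i=Y_i^I(w,p)$ of its minimizer are locally Lipschitz in $(w,p)$.

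Now let $v\in\Sigma$. There are a point $x$ and an open segment in $\Delta^{m-1}$ all of whose elements annihilate $df^v_x$. These elements have a common support $I$, and $l=|I|\ge2$. Choose $j\in I$ such that the $j$-th coordinate is not constant on the segment. Choose a point $w$ of the segment for which $\rho=w_j$ is rational, and let $c\in\R^I$ be the direction of the segment, normalized by $c_j=1$. Then $\sum_{i\in I}c_i=0$.

Write $x=y+z$ with $y\in E$ and $z\in E^\perp$. Put $y_i=y-v_i$ for $i\in M$, and $p_i=\Pi_E\nabla f_i(y_i+z)$ for $i\in I$. Then
\begin{equation}\label{eq:p}
\sum_{i\in I}w_ip_i=\sum_{i\in I}c_ip_i=0.
\end{equation}
The point $((y_i)_{i\in I},z)$ is critical for \eqref{eq:aux}: the derivatives in $y_i$ vanish by the choice of $p_i$, and the derivative in $z$ vanishes because $w\,df^v_x=0$. Hence $y_i=Y^I_i(w,p)$ for $i\in I$. Since $v_s=0$, we also have $v_i=y_s-y_i$ for all $i\in M$. Thus $v$ is a locally Lipschitz function of $w$, $p$ and $(y_i)_{i\notin I}\in E^{M-I}$.

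There are countably many choices of $(I,j,\rho)$. For each of them, $w$ and $c$ both range over manifolds of dimension $l-2$. They are linearly independent, because their entries sum to $1$ and $0$ respectively. So \eqref{eq:p} defines a vector bundle of rank $k(l-2)$ over the pairs $(w,c)$. Consequently, $\Sigma$ is covered by countably many locally Lipschitz images of manifolds of dimension
\[
2(l-2)+k(l-2)+k(m-l)\le(k+2)(m-2).
\]
This proves \eqref{eq:goal}.\qed

\begin{thebibliography}{9}

\bibitem{CMW}
T.~Cubitt, A.~Montanaro and A.~Winter,
\emph{On the dimension of subspaces with bounded Schmidt rank},
J. Math. Phys. \textbf{49} (2008), 022107.

\bibitem{vdD}
L.~van den Dries,
\emph{Tame Topology and O-minimal Structures},
London Math. Soc. Lecture Note Ser. 248, Cambridge University Press, 1998.

\bibitem{Evans}
L.~C. Evans,
\emph{Partial Differential Equations}, 2nd ed.,
Grad. Stud. Math. 19, American Mathematical Society, 2010.

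\bibitem{HHIKT}
N.~Hamada, K.~Hayano, S.~Ichiki, Y.~Kabata and H.~Teramoto,
\emph{Topology of Pareto sets of strongly convex problems},
SIAM J. Optim. \textbf{30} (2020), 2659--2686; arXiv:1904.03615.

\bibitem{HI}
N.~Hamada and S.~Ichiki,
\emph{Simpliciality of strongly convex problems},
J. Math. Soc. Japan \textbf{73} (2021), 965--982; arXiv:1912.09328.

\bibitem{HSY}
B.~R. Hunt, T.~Sauer and J.~A. Yorke,
\emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces},
Bull. Amer. Math. Soc. (N.S.) \textbf{27} (1992), 217--238.

\bibitem{Ichiki}
S.~Ichiki,
\emph{A refined transversality theorem on linear perturbations and its applications},
arXiv:2101.00854.

\bibitem{MHI}
Y.~Mizota, N.~Hamada and S.~Ichiki,
\emph{All unconstrained strongly convex problems are weakly simplicial},
arXiv:2106.12704.

\bibitem{Roth}
R.~M. Roth,
\emph{Maximum-rank array codes and their application to crisscross error correction},
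IEEE Trans. Inform. Theory \textbf{37} (1991), 328--336.

\end{thebibliography}

\end{document}
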